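\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mc}{\mathsf{c}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jr}{\widehat\rho}

\title{\bf Indefinite Linear-Quadratic Mean Field Games beyond the Riccati Blow-up: Nonexistence, Explosion and Cauchy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

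\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad The direct approach to linear-quadratic mean field games rests on a nonsymmetric Riccati equation, which may blow up at a finite horizon $T^*$. We study the exact open-loop Nash equilibria of the $N$-player game for horizons beyond $T^*$. The coefficients are constant, the diffusion depends on the state and the control, and the weights may be indefinite provided each player's problem is uniformly convex. When the blow-up is a simple pole with a rank-one residue, an explicit number $\chi$, if nonzero, decides the outcome on an interval of horizons following $T^*$. If $\chi>0$, large games have no Nash equilibrium. If $\chi<0$, they have exactly one, except possibly at countably many horizons. Under explicit nondegeneracy conditions we determine the asymptotics of this equilibrium. Its control energy grows like $e^{c_1N}$ and the dispersion of the population like $e^{c_2\sqrt N}$, with explicit $c_1,c_2$, and the normalized average control has a Cauchy occupation law. Finally, we give a two-dimensional game with nonnegative weights and independent Brownian noises, whose mean field limit has a unique deterministic solution, but in which a coordinate of the equilibrium state average converges to a Cauchy process in finite-dimensional distributions on $(0,T-T^*)$.

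\section{Introduction}

{\it Mean field games} (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang et al.\ \cite{HMC} to describe Nash equilibria of large populations; see \cite{CD} for a general account. The {\it linear-quadratic} (LQ) case \cite{BSYY} is the natural place to test how well they do so, since the $N$-player game and its limit can both be written down. Lacker \cite{Lacker} and Fischer \cite{Fischer} identified limits of open-loop equilibria as solutions of the MFG in a suitable sense, under assumptions which provide moment bounds on the controls. With controlled volatility, rates of convergence were obtained under monotonicity by Jackson and Tangpi \cite{JT} and by Bayraktar and Horikawa \cite{BH}. Cecchin and Dianetti \cite{CeDi} studied the selection of equilibria in potential LQ models.

There are two routes to an LQ-MFG. The fixed-point approach solves the problem of a representative player and imposes consistency. The direct approach solves the $N$-player game and then lets $N\to\infty$. Huang and Zhou \cite{HZ} proved that the $N$-player Riccati equations for feedback equilibria have solutions {\it obeying a bound uniform in $N$} if and only if a limiting nonsymmetric Riccati equation does not blow up. They also showed that the fixed-point problem can remain solvable after the blow-up. Huang and Yang \cite{HY} extended the criterion to controlled diffusions and indefinite weights, and Liang et al.\ \cite{LWZ} to open-loop equilibria with additive noise. Cong and Shi \cite{CS} carried out the direct approach for open-loop equilibria of a scalar indefinite game with state- and control-dependent diffusion. Si and Shi \cite{SS} treated a multidimensional version with common noise.

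These works describe large games as long as the limiting Riccati equation is solvable. They leave open what happens after it blows up. Does a Nash equilibrium still exist? If so, what does it look like? The failure of a uniform bound answers neither question.

In this paper we address both questions for the model of \cite{CS}, in any dimension and with constant coefficients. Our starting point is the effective control weight found there,
\[
\alpha_N=R+D^\top\Big(P_N+\frac1NK_N\Big)D .
\]
The term $K_N/N$ disappears in the usual limit, but it becomes of order one near the blow-up horizon $T^*$. We show that it can drive $\alpha_N$ to a singular matrix, and that it can also stop the blow-up and hold $K_N$ at order $N$ over a whole interval. In the second case each player's noise has an effect of order one on the others.

Assume that each player's problem is uniformly convex, that the initial law is nondegenerate, and that the blow-up is a simple pole with rank-one residue. These are Assumptions (A1)--(A3) below. Let $\chi$ be the number defined from the residue in \eqref{chi}. Our results are the following.

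$\bullet$ {\it Existence is decided by the sign of $\chi$} (Theorem \ref{main1}). For horizons in an interval following $T^*$ and large $N$, there is no open-loop Nash equilibrium if $\chi>0$. If $\chi<0$ there is exactly one, apart from at most countably many horizons. In the scalar model of \cite{CS} with $BD\ne0$, nonexistence holds for every horizon beyond $T^*$ at which convexity holds (Corollary \ref{scalar}). In dimension two, for a nonempty open set of coefficients, the $N$-player Riccati equations are solvable for all large $N$ although the limiting one is not.

$\bullet$ {\it The surviving equilibrium obeys new limit laws} (Theorem \ref{main2}). Under two explicit nonvanishing conditions, the expected control energy is $e^{(c_1+o(1))N}$, and the empirical variance of the states is $e^{(c_2(t)+o(1))\sqrt N}$ in probability. We compute $c_1$ and $c_2(t)$. The average control, divided by the empirical standard deviation, has a Cauchy occupation law on $[0,T-T^*]$.

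$\bullet$ {\it Independent Brownian noises can produce a common jump noise} (Theorem \ref{main3}). In an explicit two-dimensional game with $R=I$, for every $T>T^*$, the MFG has a unique solution and the $N$-player game has a unique equilibrium for large $N$. For centered initial states the mean field is zero, while the first coordinate of the state average converges to a Cauchy process on $(0,T-T^*)$, in finite-dimensional distributions.

These equilibria have no moment bounds uniform in $N$, so there is no conflict with \cite{Lacker,Fischer}. The idea that interaction can turn individual shocks into aggregate risk goes back to Jovanovic \cite{Jov}. Here the amplification appears with coefficients that do not depend on $N$.

Several tools are classical. We view a Riccati equation as a flow of subspaces \cite{Freiling}, and decouple {\it forward-backward stochastic differential equations} (FBSDEs) in the spirit of \cite{MY}. The limiting motion after $T^*$ is a sliding mode in the sense of Filippov \cite{Fil}. Section 4 uses the perturbed test function method \cite{PSV}. Section 5 uses identities of Biane and Yor \cite{BY} and Dufresne \cite{Duf}, through a time change like that of Fournier and Tardif \cite{FT}.

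Section 2 formulates the problem. Section 3 treats existence and Section 4 the asymptotics. Section 5 contains the example, and Section 6 concludes.

We write $|\cdot|$ for Euclidean norms and $|x|_Q^2=x^\top Qx$. For a family $(x_i)_{i\le N}$ we put $\bar x=\frac1N\sum_ix_i$ and $\tilde x_i=x_i-\bar x$. The letter $M$ denotes a positive constant which may change from line to line. Like the constants in $O(\cdot)$ and $\lesssim$, it does not depend on $N$. The symbols $O_P$ and $o_P$ refer to bounds in probability as $N\to\infty$, and $\epsilon_N=N^{-1}\log N$. A prime is a derivative in the time to go $\tau=T-t$. A function of $\tau$ appearing in a formula in $t$ is evaluated at $T-t$.

\section{Problem formulation}

Player $i$ has a state $x_i\in\R^n$ and a control $u_i\in\R^{n_1}$, with
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i)\,dt+\sigma_i\,dW_i,\qquad \sigma_i:=Cx_i+Du_i,\qquad x_i(0)=\xi_i .
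\end{equation}
The $W_i$ are independent one-dimensional Brownian motions. Let $(\mathcal F_t)$ be the augmented filtration generated by all the $\xi_i$ and $W_i$, $i\le N$. The centralized control set $\mathscr U_c$ consists of the progressively measurable processes $u$ with $\E\int_0^T|u|^2dt<\infty$. The cost of player $i$ is
\begin{equation}\label{cost}
J_i^N(u_i,u_{-i})=\frac12\E\Big\{\int_0^T\big(|x_i-\Gamma\bar x|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-\Gamma_0\bar x(T)|_H^2\Big\}.
\end{equation}
All matrices are constant, and $Q,R,H$ are symmetric with no sign imposed.

\medskip\noindent{\bf (P)}: Find $u_1,\dots,u_N\in\mathscr U_c$ such that each $u_i$ minimizes $J_i^N(\cdot,u_{-i})$ over $\mathscr U_c$.

\medskip For $n\times n$ matrices $L,S$ put
\[
\cR(L,S)=LA+A^\top L+C^\top SC-(LB+C^\top SD)(R+D^\top SD)^{-1}(B^\top L+D^\top SC).
\]
The two limiting Riccati equations of the direct approach are
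\begin{align}
\bP'&=\cR(\bP,\bP)+Q,& \bP(0)&=H,\label{ricP}\\
\Pi'&=\cR(\Pi,\bP)+Q(I-\Gamma),& \Pi(0)&=H(I-\Gamma_0).\label{ricPi}
\end{align}
The function $K$ of \cite{CS} is $\Pi-\bP$. We make the following assumptions.

\medskip\noindent{\bf (A1)} The $\xi_i$ are i.i.d., square integrable and independent of the Brownian motions, with a law not depending on $N$. Moreover $\E[\xi_1\xi_1^\top]>0$, and the range of $\operatorname{Cov}(\xi_1)$ contains that of $D$.

\noindent{\bf (A2)} Equation \eqref{ricP} has a solution on $[0,T]$ with $R+D^\top\bP D>0$.

\noindent{\bf (A3)} The solution of \eqref{ricPi} exists on $[0,T^*)$, where $T^*<T$, and there are nonzero vectors $v_*,w_*$ and a matrix $\Lambda_*$ such that
\[
\Pi(\tau)=\frac{v_*w_*^\top}{\tau-T^*}+\Lambda_*+o(1),\qquad \tau\uparrow T^* .
\]

Assumption (A2) is equivalent to uniform convexity of the problem of one player facing a given mean field \cite{SLY}. It holds for every $T$ if $Q,H\ge0$ and $R>0$. To interpret (A3), consider the linear system
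\begin{equation}\label{lin}
\left\{\begin{aligned}
X'&=-AX-B\Upsilon,\qquad Y'=A^\top Y+C^\top\bP(CX+D\Upsilon)+Q(I-\Gamma)X,\\
\Upsilon&=-(R+D^\top\bP D)^{-1}(B^\top Y+D^\top\bP CX).
\end{aligned}\right.
\end{equation}
Its matrix solution with $X(0)=I$, $Y(0)=H(I-\Gamma_0)$ is analytic, and $\Pi=YX^{-1}$. Thus (A3) holds whenever the first zero of $\det X$ is simple and precedes $T$.

In the fixed-point approach, the means of the state and the adjoint process solve \eqref{lin} with two-point boundary conditions. The MFG therefore has a unique solution if and only if $\det X(T)\ne0$; compare \cite[Proposition 10]{HZ}. This excludes only isolated horizons.

With $\alpha_*=R+D^\top\bP(T^*)D$, define
\begin{equation}\label{chi}
\chi=\big(w_*^\top B\alpha_*^{-1}D^\top v_*\big)\big(w_*^\top D\alpha_*^{-1}B^\top v_*\big).
\end{equation}
This number does not depend on how the residue is factored. If $Q\Gamma$ and $H\Gamma_0$ are symmetric, then so is $\Pi$, and $\chi\ge0$. Hence $\chi<0$ requires both a controlled diffusion and a nonsymmetric interaction.

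\begin{myrem}\label{affine}
The model of \cite{CS} also has constant terms in the drift, the diffusion and the tracking targets. They are covered by adding to the state a coordinate identically equal to $1$. If the original initial state has a positive definite covariance, the enlarged one satisfies (A1). Assumption (A2) is unchanged, since the new entries of $\bP$ solve linear equations.
\end{myrem}

\section{Centralized strategies beyond the blow-up}

Put $Q_N=(I-\Gamma/N)^\top Q$ and $H_N=(I-\Gamma_0/N)^\top H$. We begin with the matrix form of \cite[Theorem 3.1]{CS}. Solutions of FBSDEs are always adapted and square integrable.

\begin{mylem}\label{smp}
Assume (A1) and (A2). For large $N$, a profile $(u_i)$ solves {\bf (P)} if and only if the solutions of \eqref{state} and
\begin{equation}\label{adj}
dp_i=-\big[A^\top p_i+C^\top q_{ii}+Q_N(x_i-\Gamma\bar x)\big]dt+\sum_jq_{ij}\,dW_j,
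\end{equation}
with $p_i(T)=H_N(x_i(T)-\Gamma_0\bar x(T))$, satisfy
\begin{equation}\label{stat}
Ru_i+B^\top p_i+D^\top q_{ii}=0,\qquad i=1,\dots,N.
\end{equation}
\end{mylem}

\begin{proof}
Perturb $u_i$ by $u$, and let $x$ be the resulting perturbation of $x_i$. It\^o's formula for $p_i^\top x$ shows that the first variation of $J_i^N$ is $\E\int_0^Tu^\top(Ru_i+B^\top p_i+D^\top q_{ii})dt$. The second variation differs by $O(N^{-1})\E\int_0^T|u|^2dt$ from
\[
\E\Big\{\int_0^T(|x|_Q^2+|u|_R^2)dt+|x(T)|_H^2\Big\}=\E\int_0^T|u-\mathbf Fx|^2_{R+D^\top\bP D}\,dt,
\]
where $\mathbf F=-(R+D^\top\bP D)^{-1}(B^\top\bP+D^\top\bP C)$. The map $u\mapsto u-\mathbf Fx$ has an inverse bounded independently of $N$. So $J_i^N$ is convex in $u_i$ for large $N$.
\end{proof}

The usual ansatz $p_i=P_N\tilde x_i+\Pi_N\bar x$ leads to the $N$-player Riccati equations
\begin{equation}\label{ricN}
\left\{\begin{aligned}
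P_N'&=\cR(P_N,S_N)+Q_N,& P_N(0)&=H_N,\\
\Pi_N'&=\cR(\Pi_N,S_N)+Q_N(I-\Gamma),& \Pi_N(0)&=H_N(I-\Gamma_0).
\end{aligned}\right.
\end{equation}
Here $K_N=\Pi_N-P_N$, $S_N=P_N+K_N/N$, and $\alpha_N=R+D^\top S_ND$ is required to be invertible.

To go through the pole, we replace the ansatz by
\begin{equation}\label{ansatz}
p_i=P\tilde x_i+\Lambda\bar x+vy,\qquad w^\top\bar x=\delta y,
\end{equation}
where $y$ and $\delta$ are scalars. Write $\Theta=(P,\Lambda,v,w)$, $S=P+(\Lambda-P)/N$ and $\alpha=R+D^\top SD$. For $L\in\{P,\Lambda\}$ put
\begin{gather*}
F_L=-\alpha^{-1}(B^\top L+D^\top SC),\qquad G_L=-(LB+C^\top SD)\alpha^{-1},\\
C_L=C+DF_L,\qquad C^L=C^\top+G_LD^\top .
\end{gather*}
Define four scalars by
\[
\begin{pmatrix}\ma&\mb\\ \mc&\md\end{pmatrix}
=\begin{pmatrix}w^\top B\\ w^\top D\end{pmatrix}\alpha^{-1}\begin{pmatrix}B^\top v& D^\top v\end{pmatrix}.
\]
The extended Riccati system consists of
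\begin{equation}\label{ext}
\left\{\begin{aligned}
P'&=\cR(P,S)+Q_N+\kappa\,C^Pvw^\top C_P,\\
\Lambda'&=\cR(\Lambda,S)+Q_N(I-\Gamma)+\kappa\,C^\Lambda vw^\top C_\Lambda,\\
v'&=(A^\top+G_\Lambda B^\top)v-\kappa\mc\,C^\Lambda v,\\
(w^\top)'&=w^\top(A+BF_\Lambda)-\kappa\mb\,w^\top C_\Lambda,\\
\delta'&=\ma-\kappa\mb\mc,
\end{aligned}\right.
\end{equation}
closed by the relation
\begin{equation}\label{kappa}
\kappa=(N\delta+\md)^{-1}.
\end{equation}
For $v=w=0$ and $\delta=-1$ it reduces to the equations in \eqref{ricN}.

\begin{mylem}\label{dec}
Let $(\Theta,\delta)$ solve \eqref{ext}--\eqref{kappa} for $t$ in a compact interval, with $\alpha$ invertible, $N\delta+\md\neq0$, $(v,\delta)\ne0$ and $(w,\delta)\ne0$. Let $\cL\subset\R^{2nN}$ be the time-dependent space of those $Z=(x_i,p_i)_i$ which satisfy \eqref{ansatz} for some $y$.

(i) From any square integrable starting point in $\cL$, equation \eqref{state} together with
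\begin{equation}\label{feedback}
\left\{\begin{aligned}
u_i&=F_P\tilde x_i+F_\Lambda\bar x-\alpha^{-1}(B^\top v\,y+D^\top v\,\omega_i),\\
\omega_i&=\kappa\,(w^\top C_P\tilde x_i+w^\top C_\Lambda\bar x-\mc y),\qquad dy=\textstyle\sum_j\omega_j\,dW_j,
\end{aligned}\right.
\end{equation}
defines a solution of \eqref{state}, \eqref{adj}, \eqref{stat} which stays in $\cL$.

(ii) Every solution of \eqref{state}, \eqref{adj}, \eqref{stat} which lies in $\cL$ at the final time of the interval is of this form.
\end{mylem}

\begin{proof}
The space $\cL$ has dimension $nN$ and is $C^1$ in time, and $Z\in\cL$ determines $y$. Let $\Sigma_j=(\sigma_j1_{i=j},q_{ij})_i$ be the coefficient of $dW_j$ in $dZ$. Then $\Sigma_j\in\cL$ means that, for some scalar $\omega_j$,
\begin{equation}\label{q}
q_{ij}=P\sigma_j1_{i=j}+\tfrac1N(\Lambda-P)\sigma_j+v\omega_j,\qquad w^\top\sigma_j=N\delta\omega_j .
\end{equation}
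In particular $q_{ii}=S\sigma_i+v\omega_i$. Given the first relation in \eqref{ansatz}, condition \eqref{stat} is then the formula for $u_i$ in \eqref{feedback}. That formula gives
\[
w^\top\sigma_i=w^\top C_P\tilde x_i+w^\top C_\Lambda\bar x-\mc y-\md\omega_i,
\]
so the second relation in \eqref{q} is the formula for $\omega_i$.

(i) Solve the linear SDE for $(x_1,\dots,x_N,y)$, and define $p_i$ by the first relation in \eqref{ansatz}. The drifts of $\tilde p_i$ and $\bar p$ agree with \eqref{adj}, and $w^\top\bar x-\delta y$ has zero drift, provided that
\begin{align*}
P'\tilde x_i&=[\cR(P,S)+Q_N]\tilde x_i+C^Pv\,\tilde\omega_i,\\
\Lambda'\bar x+v'y&=[\cR(\Lambda,S)+Q_N(I-\Gamma)]\bar x+(A^\top+G_\Lambda B^\top)v\,y+C^\Lambda v\,\bar\omega,\\
(w^\top)'\bar x-\delta'y&=w^\top(A+BF_\Lambda)\bar x-\ma y-\mb\bar\omega .
\end{align*}
After substituting $\omega_i$, these identities are exactly \eqref{ext}. By \eqref{q}, $w^\top\bar x-\delta y$ has no martingale part either, so it remains zero.

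(ii) Let $\mathcal P_t$ be the orthogonal projection onto $\cL^\perp$. On the fixed finite-dimensional space of triples $(Z,u,q)$ satisfying \eqref{stat}, consider the linear map
\[
\mathcal T_t(Z,u,q)=(\mathcal P_tZ,\mathcal P_t\Sigma_1,\dots,\mathcal P_t\Sigma_N).
\]
By the first paragraph its kernel is parametrized by $Z\in\cL$, so its rank is constant. The drift of $\mathcal P_tZ$ is a linear function $\mathcal D_t(Z,u,q)$, which vanishes on this kernel by the computation in (i). Continuity and constant rank give $|\mathcal D_t(Z,u,q)|\le M_N|\mathcal T_t(Z,u,q)|$ for a constant $M_N$ independent of $t$.

Thus the drift of $\mathcal P_tZ$ is bounded by a multiple of the norms of $\mathcal P_tZ$ and of its martingale integrands. Its final value is zero. It\^o's formula for $|\mathcal P_tZ|^2$ and Gronwall's inequality show that $\mathcal P_tZ$ and its integrands vanish. So $Z$ solves the linear SDE of part (i).
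\end{proof}

Where $\delta\ne0$, the space $\cL$ is the graph $p_i=P\tilde x_i+\Pi_N\bar x$, with
\begin{equation}\label{graph}
\Pi_N=\Lambda+vw^\top/\delta,\qquad \det\alpha_N=\Big(1+\frac{\md}{N\delta}\Big)\det\alpha\ne0 .
\end{equation}
There $(P,\Pi_N)$ solves the differential equations in \eqref{ricN}. Indeed, for a graph those equations express precisely that $\mathcal D_t$ vanishes on the kernel of $\mathcal T_t$.

We next describe the pole in these coordinates. By $N=\infty$ we mean $S=P$ and $Q_N=Q$. Call a {\it chart} any solution $(\Theta^0,\delta^0)$ of \eqref{ext} near $T^*$, with $N=\infty$ and $\kappa=0$, such that
\[
P^0=\bP,\qquad \Pi=\Lambda^0+v^0(w^0)^\top/\delta^0\ \text{ for }\tau<T^*,\qquad \delta^0(T^*)=0<(\delta^0)'(T^*).
\]
A chart exists. To see this, start from $(\bP(T^*),\Lambda_*,v_*,w_*,0)$ at $T^*$. The computation in Lemma \ref{dec}(i), with $\omega_i=0$, shows that \eqref{lin} transports the planes $\{(x,\Lambda^0x+v^0y):(w^0)^\top x=\delta^0y\}$. It also transports the graph of $\Pi$, which by (A3) tends to the same plane at $T^*$. The two families therefore coincide, and comparing residues gives $(\delta^0)'(T^*)=1$.

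Fix a chart and suppose $\chi\ne0$. At $T^*$ the residue is $vw^\top/\ma$, so $\mb\mc=\ma^2\chi$ there. Fix $\tau_0<T^*$ so close to $T^*$ that on $[\tau_0,2T^*-\tau_0]$ the chart has $\alpha>0$, $\ma>0$ and $\mb\mc\ne0$.

For large $N$, the system \eqref{ricN} has a solution on $[0,\tau_0]$ within $O(N^{-1})$ of $(\bP,\Pi)$. We continue it by \eqref{ext}--\eqref{kappa}. At $\tau_0$ we take any data within $O(N^{-1})$ of the chart which represent $(P_N,\Pi_N)(\tau_0)$ through \eqref{graph}; for instance, one may keep the values of $v^0,w^0,\delta^0$. From now on $(\Theta,\delta,\kappa)$ denotes this continuation.

The right side of \eqref{ext} is affine in $\kappa$, hence so is $\md'$. The variable $z=-1/\kappa=-N\delta-\md$ therefore satisfies
\begin{equation}\label{fast}
z'=-N\Big(\hat a+\frac{\hat\chi}{z}\Big),\qquad \hat a=\ma+O(N^{-1}),\qquad \hat\chi=\mb\mc+O(N^{-1}),
\end{equation}
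where $\hat a$ and $\hat\chi$ are smooth functions of $(\Theta,1/N)$. Initially $z$ is positive and of order $N$. If $\chi>0$, it will reach zero. If $\chi<0$, it will be stopped by the stable rest point $-\hat\chi/\hat a$.

For $\chi<0$, define the {\it sliding system} to be \eqref{ext} with
\begin{equation}\label{slide}
N=\infty,\qquad \kappa=\frac{\ma}{\mb\mc},\qquad \Theta(T^*)=\Theta^0(T^*),\qquad\delta\equiv0 .
\end{equation}
Let $[T^*,T^{**})$ be the maximal interval on which it has a solution with $\alpha$ invertible and $\ma>0>\mb\mc$. Then $T^{**}>T^*$. Let $\Theta_\infty$ be $\Theta^0$ before $T^*$ and this solution afterwards. A subscript $\infty$ on any quantity means its value along $\Theta_\infty$. We put
\[
\Delta=\mb\mc/\ma-\md,\qquad \ell_0^\top=\mc^{-1}w^\top C_\Lambda .
\]

\begin{mylem}\label{layer}
Assume (A2), (A3), $\chi<0$ and $T<T^{**}$. For large $N$ the continuation exists on $[\tau_0,T]$, with $\kappa=O(1)$ and $\Theta-\Theta_\infty=O(\epsilon_N)$. There is $\tau_1=T^*+O(\epsilon_N)$, $\tau_1\ge T^*$, such that
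\[
\int_{\tau_0}^{\tau_1}|\kappa|\,d\tau=O(\epsilon_N),\qquad \kappa=\frac{\ma}{\mb\mc}+O(N^{-1})\ \text{ on }[\tau_1,T].
\]
Moreover $N\delta\le\Delta+O(N^{-1})$ on $[\tau_0,T]$, and $N\delta=\Delta+O(N^{-1})$ on $[\tau_1,T]$.
\end{mylem}

\begin{proof}
Take a compact neighborhood $\mathcal O$ of $\Theta_\infty([\tau_0,T])$ on which $\alpha$ is invertible and $\ma>0>\mb\mc$. We argue up to the first exit from $\mathcal O$; the estimates will show that no exit occurs.

The function $z^\circ=-\hat\chi/\hat a$ takes values in a compact subinterval of $(0,\infty)$. By \eqref{fast}, $z$ cannot go below that interval. Hence $\kappa$, $\Theta'$ and $(z^\circ)'$ are bounded, and $\hat z=z-z^\circ$ satisfies
\begin{equation}\label{gap}
\hat z'=-N\hat a\,\hat z/z+O(1).
\end{equation}
While $\hat z\ge1$ we have $\hat z'\le-N/M$. The integral of $|\kappa|=1/z$ over this initial phase is therefore $O(\epsilon_N)$. By Gronwall's inequality, $(\Theta,\delta)$ stays within $O(\epsilon_N)$ of the chart during this phase, at least until a fixed time beyond $T^*$.

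Now $\delta=-(z+\md)/N\le M/N$, and $\delta^0$ crosses zero transversally at $T^*$. So the phase ends at a time $\tau_N\le T^*+O(\epsilon_N)$, before any exit. At that time $\delta=O(N^{-1})$, which gives $\tau_N=T^*+O(\epsilon_N)$.

After $\tau_N$, equation \eqref{gap} keeps $|\hat z|\le1$ and then gives
\[
-M/N\le\hat z\le e^{-N(\tau-\tau_N)/M}+M/N .
\]
Since $\kappa=\ma/(\mb\mc)+O(|\hat z|+N^{-1})$, Gronwall's inequality yields $\Theta-\Theta_\infty=O(\epsilon_N)$. Take $\tau_1=T^*+M\epsilon_N$ with $M$ large. The last assertions follow from $N\delta=\Delta-\hat z+O(N^{-1})$.
\end{proof}

For $\chi>0$, use the values of the chart at $T^*$ to define the $(n-1)$-dimensional space
\[
\cN(T^*)=\big\{\big(x,(\Lambda+v\ell_0^\top)x\big):w^\top x=0\big\}.
\]
Let $\cN(\tau)$ be its image under the flow of \eqref{lin}. We shall use the condition
\begin{equation}\label{trans}
\cN(\tau)\cap(\{0\}\times\R^n)=\{0\},\qquad T^*\le\tau\le T .
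\end{equation}
It holds at $\tau=T^*$, and hence whenever $T-T^*$ is small enough.

\begin{mythm}\label{main1}
Assume (A1)--(A3).

(i) Let $\chi>0$. If $T-T^*$ is small enough, or more generally if \eqref{trans} holds, then {\bf (P)} has no solution for all large $N$.

(ii) Let $\chi<0$ and $T<T^{**}$. If $\Delta_\infty(T)\ne0$, then {\bf (P)} has exactly one solution for all large $N$. The same is true for all but countably many of the horizons with $\Delta_\infty(T)=0$.

(iii) Let $\chi<0$, $T<T^{**}$, and $\Delta_\infty<0$ on $[T^*,T]$. Then \eqref{ricN} has a solution on all of $[0,T]$ for large $N$, and
\[
\frac1NK_N(\tau)\longrightarrow\frac{v_\infty w_\infty^\top}{\Delta_\infty}(\tau)\ne0,\qquad T^*<\tau\le T .
\]
\end{mythm}

\begin{proof}
(i) We first locate the zero of $z$. In a neighborhood of the chart, \eqref{fast} gives $z'\le-N(1+1/z)/M$ while $z>0$. Therefore
\[
\int|\kappa|\,d\tau\le\frac MN\int_0^{z(\tau_0)}\frac{dz}{1+z}=O(\epsilon_N).
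\]
As in Lemma \ref{layer}, $(\Theta,\delta)$ stays within $O(\epsilon_N)$ of the chart, and $z$ reaches zero at a time $\tau_N\to T^*$. Since $\kappa$ is integrable, $(\Theta,\delta)$ extends continuously to $\tau_N$. For fixed $N$ the derivative of $z^2$ is bounded, so
\begin{equation}\label{div}
\int_{\tau_0}^{\tau_N}\kappa^2\,d\tau=\infty .
\end{equation}

Suppose that {\bf (P)} has a solution for infinitely many $N$, and put $t_N=T-\tau_N$. By Lemmas \ref{smp} and \ref{dec}, the solution satisfies \eqref{ansatz} and \eqref{feedback} on $(t_N,T-\tau_0]$. The process $v\omega_i=q_{ii}-S\sigma_i$ is square integrable, hence so is
\[
\bar\omega=-\kappa\mc\,(y-\ell_0^\top\bar x).
\]
Because $vy=\bar p-\Lambda\bar x$, the last factor has a limit as $t\downarrow t_N$. By \eqref{div} that limit is zero almost surely. Thus at time $t_N$,
\[
\tilde p_i=P\tilde x_i,\qquad \bar p=(\Lambda+v\ell_0^\top)\bar x,\qquad (w-\delta\ell_0)^\top\bar x=0 .
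\]
In other words, the following property holds at times to go tending to $\tau=T^*$:
\begin{equation}\label{star}
\tilde p_i=P^N\tilde x_i,\quad(\bar x,\bar p)\in\cN^N\ \text{ a.s.},\qquad\text{with deterministic }P^N\to\bP(\tau),\ \cN^N\to\cN(\tau).
\end{equation}

We carry \eqref{star} to $\tau=T$. By \eqref{trans}, $\cN(\tau)$ is the graph of a linear map defined on a hyperplane. Extend this map by zero on the normal line. The resulting matrices are bounded on $[T^*,T]$. We can therefore divide $[T^*,T]$ into finitely many intervals such that the differential equation in \eqref{ricPi}, restarted from this matrix at the left end of an interval, is solvable on that interval.

Assume \eqref{star} at the left end of one of them. Extend $\cN^N$ in the same way to the graph of a matrix $\Pi^N$, and restart \eqref{ricN} from $(P^N,\Pi^N)$. These data converge, so for large $N$ the solution exists on the interval and converges to that of the restarted limiting equations. Lemma \ref{dec}(ii), with $v=w=0$, shows that $p_i=P^N\tilde x_i+\Pi^N\bar x$ throughout the interval. It also shows that the drift of $\bar x$ is a deterministic linear function of $\bar x$.

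Now $\bar x$ lies in a deterministic hyperplane at the later calendar time. Taking conditional expectations, we see that at the earlier time it lies in the preimage of that hyperplane under the flow of the drift. This flow converges to the one given by \eqref{lin}, which proves \eqref{star} at the right end.

At $\tau=T$ we obtain a deterministic $\theta\ne0$ with $\theta^\top\bar\xi=0$ almost surely. But $\E(\theta^\top\bar\xi)^2\ge N^{-1}\E(\theta^\top\xi_1)^2>0$ by (A1), a contradiction.

(ii) Apply Lemma \ref{dec} for $\tau\in[0,\tau_0]$ with $v=w=0$, and for $\tau\in[\tau_0,T]$ with the solution of Lemma \ref{layer}. The two spaces $\cL$ agree at $\tau_0$. Hence the solutions of {\bf (P)} correspond to the solutions $y(0)$ of $w(T)^\top\bar\xi=\delta(T)y(0)$. There is exactly one if $\delta(T)\ne0$, and $N\delta(T)\to\Delta_\infty(T)$. For the last claim, each $\delta$ is analytic in $\tau$ and nonzero at $\tau_0$, so these functions have only countably many zeros in total.

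(iii) By Lemma \ref{layer}, there is $\eta>0$ such that $\delta<0$ on $[T^*-\eta,T]$ for large $N$. On $[\tau_0,T^*-\eta]$ we have $\delta\to\delta^0<0$ uniformly. Now use \eqref{graph}.
\end{proof}

In the scalar case no restriction on $T-T^*$ is needed.

\begin{mycor}\label{scalar}
Consider the scalar model of \cite{CS} with constant coefficients, $BD\ne0$, and i.i.d.\ initial states of finite positive variance. Assume (A2), and let $T^*$ be the first blow-up time of \eqref{ricPi}, if there is one. If there is no blow-up on $[0,T]$, then {\bf (P)} has exactly one solution for all large $N$. If $T^*<T$, it has none for all large $N$.
\end{mycor}

\begin{proof}
Enlarge the state as in Remark \ref{affine}. The second row of $X$ is $(0,1)$, so $\det X=X_{11}$, and $(X_{11},Y_{11})$ solves the scalar system \eqref{lin}. If there is no blow-up, \eqref{ricN} is solvable on $[0,T]$ for large $N$, and Lemmas \ref{smp} and \ref{dec} apply.

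At a zero of $X_{11}$ we have $Y_{11}\ne0$, so $X_{11}'(T^*)=B^2Y_{11}(T^*)/\alpha_*\ne0$ and (A3) holds. The chart constructed above has $\ma=1$ at $T^*$, that is, $w_{*1}v_{*1}B^2=\alpha_*$. Therefore $\chi=D^2/B^2>0$. Since $w_{*1}\ne0$, a nonzero vector orthogonal to $w_*$ has a nonzero second coordinate. That coordinate is constant under \eqref{lin}, so \eqref{trans} holds.
\end{proof}

\begin{myrem}
Blow-up does occur in the setting of \cite{CS}; the boundedness of coefficients invoked in Section 3 there gives only local solvability of the equation for $K$. For $A=C=Q=0$, $B=D=R=H=1$ and $\Gamma_0=2$, we have $1/\Pi(0)=-1$ and $(1/\Pi)'=1/(1+\bP)\ge1/2$. Thus $T^*\le2$.
\end{myrem}

\section{Asymptotics of the Nash equilibria}

Let $\chi<0$, $T<T^{**}$ and $t^*=T-T^*$. Put
\[
\mu=\kappa\mc,\qquad k=\alpha^{-1}(B^\top-\mu D^\top)v,\qquad \ell^\top=-\mc^{-1}w^\top C_P,\qquad \nu=\ell^\top Dk .
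\]
Along the sliding system, $\mu_\infty=\ma_\infty/\mb_\infty\ne0$. Let $V=\frac1N\sum_i|\tilde x_i|^2$ be the empirical variance of the equilibrium states.

\begin{mythm}\label{main2}
Assume (A1)--(A3), $\chi<0$, $T<T^{**}$ and $\Delta_\infty(T)\ne0$. The unique Nash equilibrium has the following properties.

(i) For each $i$,
\[
\lim_{N\to\infty}\frac1N\log\E\int_0^T|u_i|^2dt=\int_0^{t^*}\mu_\infty^2\,dt>0 .
\]
If $Q,H\ge0$ and $R>0$, then $N^{-1}\log J_i^N$ has the same limit.

Suppose in addition that $\nu_\infty$ does not vanish for $\tau\in[T^*,T]$, and put $r=|\nu_\infty|/|Dk_\infty|$.

(ii) Uniformly in $t\in[0,T]$, in probability,
\[
\frac1{\sqrt N}\log V(t)\longrightarrow\sqrt{\frac2\pi}\int_0^{t\wedge t^*}|\mu_\infty\nu_\infty|\,dt' .
\]

(iii) For every bounded continuous $f$ on $[0,t^*]\times\R^{n_1}$, in probability,
\[
\int_0^{t^*}f\Big(t,\frac{\bar u}{\sqrt V}\Big)dt\longrightarrow\int_0^{t^*}\!\!\int_\R f(t,\rho\,rk_\infty)\frac{d\rho}{\pi(1+\rho^2)}\,dt .
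\]
\end{mythm}

\begin{proof}
Let $t_1=T-\tau_1=t^*-O(\epsilon_N)$. By Lemma \ref{layer}, on $[0,t_1]$ the functions $\mu,k,\ell,\nu$ are within $O(\epsilon_N)$ of their limits, and $\ell,\ell_0$ have bounded derivatives. On $(T-\tau_0,T]$, where \eqref{ricN} is used, set $y=\mu=0$ and $\ell=\ell_0=0$. Then $\int_{t_1}^TN\mu^2dt=O(\log N)$. Put
\[
h=y-\ell_0^\top\bar x,\qquad s^2=\frac1N\sum_i(\ell^\top\tilde x_i)^2,\qquad U_0=\frac1N\sum_i|x_i|^2 .
\]
From \eqref{feedback},
\begin{equation}\label{closed}
\begin{gathered}
\omega_i=-\mu(h+\ell^\top\tilde x_i),\qquad \sum_i\omega_i^2=N\mu^2(h^2+s^2),\\
\bar u=-kh+O(|\bar x|),\qquad |\tilde u_i|\lesssim|\tilde x_i| .
\end{gathered}
\end{equation}

{\it Step 1. Second moments.} We have $\frac d{dt}\E U_0\lesssim\E(U_0+y^2)$ and $\frac d{dt}\E y^2=N\mu^2\E(h^2+s^2)$. Also
\[
|h^2+s^2-y^2|\le N^{-1/4}y^2+MN^{1/4}U_0 .
\]
For large $N$, the functions $\Phi_\pm=\E(y^2\pm\sqrt NU_0)$ therefore satisfy
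\[
\Phi_+\text{: }\ \frac{d\Phi_+}{dt}\le(N\mu^2+MN^{3/4})\Phi_+\ \text{ on }[0,T],\qquad
\Phi_-\text{: }\ \frac{d\Phi_-}{dt}\ge(N\mu^2-MN^{3/4})\Phi_-\ \text{ on }[0,t_1].
\]
The second inequality uses that $|\mu|$ is bounded below on $[0,t_1]$. Resetting $y$ to zero at $T-\tau_0$ only decreases $\Phi_+$.

Since $y(0)=w^\top\bar\xi/\delta$ and $N\delta(T)\to\Delta_\infty(T)\ne0$, (A1) gives $N\lesssim\E y(0)^2\lesssim N^2$. Hence $1\le\Phi_-(0)\le\Phi_+(0)\lesssim N^2$. The bound on $\Phi_+$ gives the upper bound in (i), because the players are exchangeable.

For the lower bound, use $vy=\bar p-\Lambda\bar x$. The standard estimates for \eqref{state} and \eqref{adj} have constants independent of $N$, so
\[
\Phi_-(t_1)\le\E y(t_1)^2\lesssim1+\E\int_0^T|u_i|^2dt .
\]
This proves the first limit. Under the stated sign conditions, $\E\int_0^T|u_i|^2dt\lesssim J_i^N\lesssim1+\E\int_0^T|u_i|^2dt$, which completes (i).

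{\it Step 2. Two supermartingales.} We have
\[
dV=\Big[O(V)+\frac{N-1}{N^2}\sum_i|\sigma_i|^2\Big]dt+\frac2N\sum_i\tilde x_i^\top\sigma_i\,dW_i .
\]
The quadratic variation has rate at most $8N^{-1}V|\bar\sigma|^2+MV^2$, and $\frac1N\sum_i|\sigma_i|^2\ge|\bar\sigma|^2$. So for $N\ge9$ the process $e^{-Mt}/V$ is a positive local supermartingale. In particular $V$ never vanishes if $V(0)>0$. We work on this event, whose probability tends to one. By \eqref{closed}, the process
\[
(U_0+y^2)\exp\Big(-M\int_{t_1}^t(1+N\mu^2)dt'\Big),\qquad t\ge t_1,
\]
is also a supermartingale. The maximal inequality, conditionally on $\mathcal F_{t_1}$, gives
\begin{equation}\label{after}
\sup_{[t_1,T]}\frac{V(t_1)}{V}=O_P(1),\qquad \sup_{[t_1,T]}\frac{V}{(U_0+y^2)(t_1)}=O_P(N^M).
\end{equation}

{\it Step 3. Normalized variables.} In Steps 3--5 we work on $[0,t_1]$. Put
\[
U=r^2U_0,\qquad \rho=\frac h{\sqrt U},\qquad \jr=\sqrt{1+\rho^2},\qquad \vartheta_1=\frac{s^2}U,\qquad \vartheta_2=\frac{r^2V}U,\qquad \cI(t)=\int_0^t\nu_\infty^2\rho^2dt' .
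\]
Both $\vartheta_1$ and $\vartheta_2$ are bounded. We write $\cE$ for any process with the following property: for each $\eta>0$ there is a constant $M_\eta$ such that $|\cE|\le\eta\rho^2+M_\eta$ for all large $N$.

We have $\sigma_i=-Dk\,h+O(|x_i|+|\bar x|)$ and $\sum_i|x_i|^4\le(NU_0)^2$. By the choice of $r$, each of the three quadratic forms $\mathcal Q\in\{U,s^2,r^2V\}$ therefore satisfies
\begin{equation}\label{forms}
\frac{d\mathcal Q}U=d\cI+\cE\,dt+d\mM_{\mathcal Q},\qquad \frac{d\langle\mM_{\mathcal Q}\rangle}{dt}\lesssim1+\frac{\rho^2}N .
\end{equation}
Here and below, $\mM$ denotes a continuous local martingale starting at zero. Next,
\[
dh=O(|h|+|\bar x|)\,dt+\sum_j(\omega_j-\ell_0^\top\sigma_j/N)\,dW_j,
\]
so that
\[
\frac{dh}{\sqrt U}=O(\jr)\,dt+d\mM_h,\qquad \frac{d\langle\mM_h\rangle}{dt}=N\mu^2(\rho^2+\vartheta_1)+O(\jr^{\,2}).
\]
By the Cauchy--Schwarz inequality, $\langle\mM_h,\mM_U\rangle$ has rate $O(\sqrt N\jr+\jr^{\,2})$. It\^o's formula now gives
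\begin{equation}\label{rho}
\begin{aligned}
d\rho&=\Big[-\tfrac12\nu_\infty^2\rho^3+(\sqrt N+|\rho|)\cE\Big]dt+d\mM_\rho,\\
\frac{d\langle\mM_\rho\rangle}{dt}&=N\mu_\infty^2(\rho^2+\vartheta_1)+O\Big(\jr^{\,2}\big(\sqrt N+|\rho|+\rho^2/N\big)\Big).
\end{aligned}
\end{equation}
Since $\nu_\infty^2$ is bounded below, Young's inequality shows that the drift of $\rho^2$ is at most $MN^2$. Thus $\rho^2+MN^2(T-t)$ is a nonnegative local supermartingale. As $\rho(0)=O_P(N)$, we obtain
\begin{equation}\label{suprho}
\sup_{[0,t_1]}|\rho|=O_P(N).
\end{equation}

{\it Step 4. The growth of $\cI$.} The process $\rho$ spends most of its time at order one, whereas $\cI$ grows during its excursions to order $\sqrt N$. We use a test function adapted to both scales. Let
\[
\Xi(\rho)=\frac2\pi\rho\arctan\rho-\frac1\pi\log(1+\rho^2),\qquad
\psi(\theta)=2\int_0^\theta e^{a^2/2}\int_a^\infty e^{-b^2/2}\,db\,da .
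\]
With subscripts denoting derivatives, we have $\Xi\ge0$, $\Xi_{\rho\rho}=2/(\pi\jr^{\,2})$ and, for $\theta\ge0$,
\[
\psi_{\theta\theta}-\theta\psi_\theta=-2,\qquad \psi_\theta(0)=\sqrt{2\pi},\qquad 0<\psi_\theta\lesssim(1+\theta)^{-1},\qquad|\psi_{\theta\theta}|\lesssim(1+\theta)^{-2}.
\]
Put $\Psi(t,\rho)=\psi(\theta)$, where $\theta=|\nu_\infty/\mu_\infty|\,\Xi(\rho)/\sqrt N$. Then
\[
|\Psi_t|\lesssim1,\qquad|\Psi_\rho|\lesssim\frac1{\sqrt N+|\rho|},\qquad|\Psi_{\rho\rho}|\lesssim\frac1{(\sqrt N+|\rho|)\jr}.
\]
Thus $\Psi_t$ and all the error terms in \eqref{rho} contribute $\cE$ to the drift of $\Psi(t,\rho)$. For the main terms, use $\rho\Xi_\rho=\Xi+\pi^{-1}\log(1+\rho^2)$ and $\Xi_\rho^2=1+O(1/\jr)$. They give
\begin{align*}
-\tfrac12\nu_\infty^2\rho^3\Psi_\rho&=-\tfrac12\nu_\infty^2\rho^2\,\theta\psi_\theta+\cE,\\
\tfrac12N\mu_\infty^2(\rho^2+\vartheta_1)\Psi_{\rho\rho}
&=\tfrac12\nu_\infty^2\rho^2\psi_{\theta\theta}+\frac{\sqrt N}\pi|\mu_\infty\nu_\infty|\,\psi_\theta\,\frac{\rho^2+\vartheta_1}{\rho^2+1}+\cE .
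\end{align*}
Also $\psi_\theta(\theta)=\sqrt{2\pi}+O(|\rho|/\sqrt N)$. With $\lambda=\sqrt{2/\pi}\,|\mu_\infty\nu_\infty|$, we conclude that
\[
d\Psi=\sqrt N\lambda\frac{\rho^2+\vartheta_1}{\rho^2+1}\,dt-d\cI+\cE\,dt+d\mM_\Psi,\qquad \langle\mM_\Psi\rangle\lesssim1+\cI .
\]
By \eqref{suprho}, $\sup|\Psi|=O_P(\log N)$. For every $\eta>0$, the exponential martingale inequality gives $\sup(|\mM_\Psi|-\eta\cI)=O_P(1)$. It follows first that $\cI(t_1)=O_P(\sqrt N)$, and then that
\begin{equation}\label{growth}
\sup_{t\le t_1}\Big|\frac{\cI(t)}{\sqrt N}-\int_0^t\lambda\frac{\rho^2+\vartheta_1}{\rho^2+1}\,dt'\Big|=o_P(1).
\end{equation}

{\it Step 5. Both $\vartheta_1$ and $\vartheta_2$ tend to one.} By \eqref{forms}, each $\vartheta\in\{\vartheta_1,\vartheta_2\}$ satisfies
\[
d\vartheta=(1-\vartheta)\,d\cI+\cE\,dt+d\mM_\vartheta,\qquad
\langle\mM_\vartheta\rangle_t-\langle\mM_\vartheta\rangle_{t'}\lesssim t-t'+\cI(t_1)/N .
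\]
Writing $\mM_\vartheta$ as a time-changed Brownian motion, we see that its supremum is $O_P(1)$. Its oscillation over intervals of length $o_P(1)$ is $o_P(1)$.

Each $\vartheta(0)$ converges to a positive constant. For $\vartheta_1$ this holds because $\ell_\infty^\top Dk_\infty\ne0$, so that $\ell_\infty$ is not in the kernel of $\operatorname{Cov}(\xi_1)$, by (A1). Choose $\vartheta_-\in(0,1)$ below both limits. Let $t_2$ be the first time at which $\min(\vartheta_1,\vartheta_2)\le\vartheta_-$, or $t_1$ if there is none. By \eqref{growth}, uniformly for $t'\le t\le t_2$,
\[
\cI(t)-\cI(t')\ge\sqrt N\big[(t-t')/M-o_P(1)\big].
\]
Fix $\eta>0$ with $1-2\eta>\vartheta_-$. On any interval $[t',t]\subset[0,t_2]$ where $\vartheta\le1-2\eta$,
\[
\vartheta(t)-\vartheta(t')\ge\eta\big(\cI(t)-\cI(t')\big)-M_\eta(t-t')+\mM_\vartheta(t)-\mM_\vartheta(t').
\]
The left side is bounded. So, uniformly over such intervals, $t-t'=o_P(1)$, and consequently $\vartheta(t)\ge\vartheta(t')-o_P(1)$. It follows that
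\[
\inf_{[0,t_2]}\vartheta\ge\min(\vartheta(0),1-2\eta)-o_P(1).
\]
Hence $t_2=t_1$ with probability tending to one, and $\vartheta\ge1-2\eta-o_P(1)$ on $[\eta,t_1]$. The same argument applies to intervals where $\vartheta\ge1+2\eta$. Therefore
\begin{equation}\label{theta}
\sup_{[\eta,t_1]}|\vartheta-1|=o_P(1)\qquad\text{for every }\eta>0 .
\end{equation}

{\it Step 6. Proof of (ii).} By \eqref{growth} and \eqref{theta}, $\cI(t)/\sqrt N-\int_0^t\lambda\,dt'\to0$ uniformly on $[0,t_1]$, in probability. By \eqref{forms},
\[
d\log U=d\cI+\cE\,dt+d\mM_U,
\]
and $\log V=\log U+O_P(1)$ by Step 5. This proves (ii) on $[0,t_1]$. By \eqref{after} and \eqref{suprho}, $\log V$ varies by only $O_P(\log N)$ on $[t_1,T]$.

{\it Step 7. Proof of (iii).} Let $f_0$ be a bounded continuous function on $\R$ with mean zero under the standard Cauchy law. Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi_\rho(\rho)=\int_{-\infty}^\rho\frac{f_0(a)}{1+a^2}\,da .
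\]
Then $|\varphi_\rho|\lesssim1/\jr$, $|\varphi_{\rho\rho}|\lesssim1/\jr^{\,2}$ and $|\varphi|\lesssim1+\log\jr$. By \eqref{rho},
\[
d\varphi(\rho)=\Big[\frac N2\mu_\infty^2f_0(\rho)\frac{\rho^2+\vartheta_1}{\rho^2+1}+O(\sqrt N\jr+\rho^2)\Big]dt+d\mM_\varphi,\qquad \langle\mM_\varphi\rangle\lesssim N+\cI .
\]
Divide by $N$, and use \eqref{suprho}, \eqref{theta} and $\cI(t_1)=O_P(\sqrt N)$. We get $\int_0^t\mu_\infty^2f_0(\rho)dt'\to0$ in probability, uniformly in $t\le t_1$. As $\mu_\infty^2$ is continuous and positive, the occupation measure of $(t,\rho(t))$ converges weakly, in probability, to the product of Lebesgue measure on $[0,t^*]$ and the standard Cauchy law. Finally, by \eqref{closed},
\[
\frac{\bar u}{\sqrt V}=-\frac{\rho\,rk}{\sqrt{\vartheta_2}}+O\Big(\sqrt{1/\vartheta_2-1}\Big).
\]
Assertion (iii) follows from \eqref{theta} and the symmetry of the Cauchy law.
\end{proof}

\section{An explicit example}

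The number $\nu$ measures how much the fluctuations of the average control increase the dispersion $s$ that drives them. We now give a game in which $\nu_\infty=0$ and the state average has a limit without normalization. With superscripts denoting coordinates, let
\begin{equation}\label{example}
\left\{\begin{aligned}
dx_i^1&=(u_i^1+u_i^2)\,dt+u_i^2\,dW_i,\qquad dx_i^2=-u_i^2\,dt+u_i^1\,dW_i,\\
J_i^N&=\frac12\E\Big\{\int_0^T|u_i|^2dt+\big(x_i^1(T)-\bar x^1(T)+\bar x^2(T)\big)^2\Big\}.
\end{aligned}\right.
\end{equation}
Thus $A=C=Q=0$, $R=I$, and
\[
B=\begin{pmatrix}1&1\\0&-1\end{pmatrix},\quad D=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
H=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad\Gamma_0=\begin{pmatrix}1&-1\\0&0\end{pmatrix}.
\]
Let $T^*\approx1.49$ be the positive root of $T^*=1+\frac12\log\frac{5+2T^*}3$. A standard Cauchy process is a L\'evy process $\mathcal C$ with $\E e^{\mathrm i\theta\mathcal C(t)}=e^{-t|\theta|}$.

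\begin{mythm}\label{main3}
Consider \eqref{example} under (A1), with $\E\xi_1=(m_1,m_2)^\top$ and $\operatorname{Var}\xi_1^1=\varsigma^2$, $\varsigma>0$. Let $T>T^*$.

(i) The MFG has a unique solution, and its mean is zero if $m_1=m_2=0$. For large $N$, the equations \eqref{ricN} are solvable on $[0,T]$ and {\bf (P)} has exactly one solution.

(ii) At this equilibrium, in the sense of finite-dimensional distributions on $(0,T-T^*)$,
\[
\bar x^1(t)\ \Longrightarrow\ m_1-\frac{2m_2}{\mathbf e}+\frac{\varsigma}{2+T}\,\mathcal C(t),
\]
where $\mathcal C$ is a standard Cauchy process and $\mathbf e$ is an independent exponential variable of mean one. For each $i$ and each such $t$,
\[
x_i^1(t)-\bar x^1(t)\longrightarrow\frac{2+T-t}{2+T}\,(\xi_i^1-m_1)\qquad\text{in probability}.
\]
\end{mythm}

In the limit, then, the first coordinates of all the players are moved by one and the same jump process.

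We use the following facts about a real Brownian motion $\beta$ with occupation densities $\mathsf L_a^x$. On compact time intervals, $\mathsf L_a^x$ is H\"older continuous in $x$ uniformly in $a$ \cite[Chapter VI]{RY}. Hence
\[
\mathcal H_a=\int_0^\infty\frac{\mathsf L_a^x-\mathsf L_a^{-x}}x\,dx
\]
is well defined and continuous. Let $\mathsf T$ be the right-continuous inverse of $\mathsf L^0$. If $\beta(0)=0$, then $\pi^{-1}\mathcal H_{\mathsf T(\cdot)}$ is a standard Cauchy process \cite{BY}, and $\int_0^\infty e^{\beta(a)-a/2}da$ has the law of $2/\mathbf e$ \cite{Duf}.

\begin{proof}
(i) Let $e_1,e_2$ be the standard basis. The system \eqref{ext} preserves the form
\begin{equation}\label{form}
P=ve_1^\top/\phi,\qquad\Lambda=0,\qquad v=(1-N^{-1},N^{-1})^\top,\qquad w=-e_2,
\end{equation}
and reduces to
\[
\phi'=k_1+k_2,\qquad\delta'=k_2,
\]
where $k_1,k_2$ are the coordinates of $k$. The initial data of \eqref{ricN} correspond to $\phi(0)=1$ and $\delta(0)=-1$. For $N=\infty$,
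\[
\alpha=\operatorname{diag}(1,1+1/\phi),\qquad\ma=\mb=\frac\phi{1+\phi},\qquad\mc=-1,\qquad\md=0 .
\]
When $\kappa=0$ we get $\phi'=(1+2\phi)/(1+\phi)$. Hence
\[
\tau=\frac{\phi-1}2+\frac14\log\frac{1+2\phi}3,\qquad\delta^0=\phi-\tau-2 .
\]
The function $\delta^0$ has a positive derivative and vanishes only at $T^*$. In \eqref{lin} we have $Y=e_1e_2^\top$ and $\det X=-\delta^0$. This proves (A3) and the claims about the MFG.

We use this solution as the chart. Since $\mb\mc<0$, we have $\chi<0$. The sliding system gives
\[
\mu_\infty=1,\qquad k_\infty=e_1,\qquad\phi_\infty=2+\tau,\qquad\Delta_\infty=-1,\qquad T^{**}=\infty .
\]
Parts (ii) and (iii) of Theorem \ref{main1} now apply.

(ii) Put $\zeta_i=\tilde x_i^1/\phi$, $y_i=y+\zeta_i$ and $s^2=\frac1N\sum_i\zeta_i^2$. Formula \eqref{feedback} becomes $u_i=-ky_i$, and
\begin{equation}\label{exdyn}
\begin{gathered}
dy=-\mu\sum_jy_j\,dW_j,\qquad d\zeta_i=-\frac{k_2}\phi\Big(y_i\,dW_i-\frac1N\sum_jy_j\,dW_j\Big),\\
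d\bar x^1=-(k_1+k_2)\,y\,dt-\frac{k_2}N\sum_jy_j\,dW_j .
\end{gathered}
\end{equation}
We work on $[0,t_1]$, where $t_1=T-\tau_1$. There Lemma \ref{layer} gives
\[
k_2=\ma-\kappa\mb\mc=O(N^{-1}),\qquad k_1=1+O(\epsilon_N),\qquad \mu=1+O(\epsilon_N).
\]
Also $y(0)/N\to m_2$ and $s(0)\to s_0:=\varsigma/(2+T)$ in probability.

By the Dambis--Dubins--Schwarz theorem, on an enlarged probability space,
\[
y(t)=N\beta(\mathfrak s(t)),\qquad\mathfrak s(t)=\frac1N\int_0^t\mu^2(y^2+s^2)\,dt',
\]
where $\beta-\beta(0)$ is a standard Brownian motion. Stop all processes when $\mathfrak s$ reaches a fixed level $a_0$. Then $\sum_j\int y_j^2dt\lesssim N^2$, with a constant depending on $a_0$. By \eqref{exdyn}, Doob's inequality and exchangeability,
\begin{equation}\label{frozen}
\E\sup_t|\zeta_i(t)-\zeta_i(0)|^2=O(N^{-1}).
\end{equation}
So $\sup_t|s-s_0|=o_P(1)$. The martingale part of $\bar x^1$ has quadratic variation $O(N^{-2})$ and is negligible.

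Changing time, and reading $s$ in the new clock, we have
\begin{equation}\label{clock}
\int_0^t\mu^2dt'=\int_0^{\mathfrak s(t)}\frac{N^{-1}\,da}{\beta^2+s^2N^{-2}},\qquad
\int_0^t\mu^2y\,dt'=\int_0^{\mathfrak s(t)}\frac{\beta\,da}{\beta^2+s^2N^{-2}} .
\end{equation}
Replacing $s$ by $s_0$ changes each integrand on the right by at most $o_P(1)$ times the first one, whose integral is bounded. The occupation formula also gives $\int|y|dt=O_P(\log N)$. So on the left we may replace $\mu^2$ by $1$ in the first integral and by $k_1+k_2$ in the second.

By the occupation formula and the H\"older continuity of local time, the right sides of \eqref{clock} equal $\pi s_0^{-1}\mathsf L^0_{\mathfrak s(t)}+o_P(1)$ and $\mathcal H_{\mathfrak s(t)}+o_P(1)$. The same continuity allows us to compute $\mathsf L^0$ and $\mathcal H$ from $m_2+\beta-\beta(0)$, whose law does not depend on $N$. We do so from now on. Uniformly up to the stopping time,
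\[
t=\frac\pi{s_0}\mathsf L^0_{\mathfrak s(t)}+o_P(1),\qquad\bar x^1(t)=m_1-\mathcal H_{\mathfrak s(t)}+o_P(1).
\]
Since $\mathsf L^0_\infty=\infty$, the first relation shows that the probability of stopping before $t_1$ is arbitrarily small when $a_0$ and then $N$ are large. At a fixed positive level $\mathsf T$ is almost surely continuous, so the same relation gives $\mathfrak s(t)-\mathsf T(s_0t/\pi)=o_P(1)$. Therefore, for each $t\in(0,T-T^*)$,
\[
\bar x^1(t)=m_1-\mathcal H_{\mathsf T(s_0t/\pi)}+o_P(1).
\]

Apply the strong Markov property at $\mathsf T(0)$, the first zero of the Brownian motion. By \cite{BY}, the process $\mathcal H_{\mathsf T(s_0t/\pi)}-\mathcal H_{\mathsf T(0)}$ has the law of $-s_0\mathcal C(t)$, and it is independent of $\mathcal H_{\mathsf T(0)}$. Up to its first zero, a Brownian motion started at $m_2\neq0$ is a time change of $m_2e^{\beta_0(a)-a/2}$, with $\beta_0$ a standard Brownian motion. Consequently $\mathcal H_{\mathsf T(0)}$ has the law of $m_2\int_0^\infty e^{\beta_0(a)-a/2}da$, which is that of $2m_2/\mathbf e$. For $m_2=0$ it is zero. This proves the first limit. The second follows from \eqref{frozen} and $\tilde x_i^1=\phi\zeta_i$.
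\end{proof}

\begin{myrem}
The hypotheses of Theorems \ref{main1}(iii) and \ref{main2} hold together for a nonempty open set of coefficients. Replace the entry $D_{11}=0$ by a small $\eta\ne0$. The form \eqref{form} is still preserved, and $\chi<0$ and $\Delta_\infty(T^*)<0$ by continuity. The sliding system still has $k_2=\delta'=0$, while $k_1$ is close to $1$ at $T^*$. Hence $\nu_\infty(T^*)=\eta k_1/\phi\ne0$. The signs of $\chi$ and $\Delta_\infty(T^*)$ and the value of $\nu_\infty(T^*)$ are determined by the coefficients, $\bP(T^*)$ and the residue. These vary continuously with the coefficients, since the zero of $\det X$ is simple. So the three conditions persist under small perturbations of all the matrices, and both theorems apply for $T$ slightly larger than the perturbed $T^*$.
\end{myrem}

\begin{myrem}
The case $\chi<0$ also occurs with an indefinite control weight. Take $R=\operatorname{diag}(1,-\frac14)$ in \eqref{example}. Then $\alpha=\operatorname{diag}(1,1/\phi-\frac14)$, and
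\[
(\delta^0)'=\ma=\mb=(1/\phi-\tfrac14)^{-1}>1,\qquad \delta^0=\phi-\tau-2 .
\]
Thus $T^*<1$ and $\phi(T^*)<3$, so (A2) holds somewhat beyond $T^*$. Since $\mc=-1$, again $\chi<0$.
\end{myrem}

\section{Conclusions}

We have continued the direct approach past a simple rank-one pole of the limiting Riccati equation. The fixed-point problem is uniquely solvable just after such a pole, but it does not predict what the exact open-loop equilibria do. If $\chi>0$ they cease to exist. If $\chi<0$ they survive and, under the nondegeneracy conditions of Theorem \ref{main2}, are described by a sliding system and by Cauchy laws. The degenerate case $\chi=0$, the behavior after $T^{**}$, and time-dependent coefficients are not treated here.

\end{document}
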